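\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lip}[1]{\|#1\|_{\mathrm{Lip}}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\title{A computational Nyquist threshold for sparse drift estimation in high-dimensional diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
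We ask how coarsely a high-dimensional diffusion may be sampled if a sparse drift parameter is to be estimated in polynomial time, at the rate available from a continuous record. The drift is linear in the parameter, $L$-Lipschitz and $M$-strongly monotone, and it need not be a gradient. For Ornstein--Uhlenbeck (OU) models on an equidistant grid, we find a sharp threshold at the step $\pi/\sqrt{L^2-M^2}$. Below it, the continuous-time minimax rate is attained in polynomial time. Above it, there are identifiable models which exhaustive search recovers exactly, but which no polynomial-time estimator recovers from polynomially many observations, unless $\mathrm{NP}=\mathrm{RP}$. For nonlinear drifts, the continuous-time rate is attained at every step below a constant that does not depend on dimension, sparsity or time horizon. Finally, the threshold disappears off the grid. If the gaps are perturbed by an arbitrarily small fixed fraction, a linear program attains the continuous-time Lasso rate for nonlinear drifts at any fixed mean step. This last result rests on a dimension-free sector condition for non-reversible diffusions.
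\end{abstract}

\tableofcontents

\section{Introduction}

Stochastic differential equations with many coordinates are used to describe gene networks, neural populations and interbank lending. In each case the interactions are encoded in the drift. When there are many candidate interactions, sparsity makes inference possible, and convex methods such as the Lasso \cite{Tib} and the Dantzig selector \cite{CT} make it computable. The data, however, arrive at discrete times, and the sampling step is usually dictated by the experiment.

We study the stationary solution of the $d$-dimensional equation
\begin{equation}\label{model}
dX_t=-b_{\theta_0}(X_t)\,dt+dW_t,\qquad b_\theta=\phi_0+\sum_{j=1}^p\theta^j\phi_j ,
\end{equation}
where $W$ is a Brownian motion and the functions $\phi_j:\R^d\to\R^d$ are known. The parameter $\theta_0$ lies in a compact convex set $\Theta\subset\R^p$ and has at most $s$ non-zero entries. We call this the \emph{general linear case}, and speak of the \emph{OU case} when the $\phi_j$ are linear maps. Unless stated otherwise, $X$ is observed at the times $t_i=i\Delta$, $0\le i\le n$, and $T=n\Delta$.

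For a continuous record the log-likelihood is quadratic in $\theta$. Penalised estimators then have squared error of order $s\ln p/(lT)$, where $l$ is a restricted eigenvalue of the Fisher information. We refer to \cite{GM,DS} for OU processes, to \cite{CMP} for general drifts, and to \cite{BIM} for support recovery.

Our starting point is the work of Amorino, Pina and Podolskij \cite{APP}, who ask when this rate survives discrete sampling. For the Lasso built on the Euler contrast they obtain the sufficient condition $s^2dn\Delta^2\to0$ in the general linear case, and $d^4n\Delta^2\to0$ for a sparse OU process. They leave open whether such conditions can be relaxed, as they can in fixed dimension \cite{Kes}. For OU processes, Dexheimer and Jeszka \cite{DJ} have since improved the condition to $sT\Delta^2\to0$, allowing L\'evy noise. All these conditions force the step to vanish polynomially fast.

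We consider the question for all polynomial-time estimators. Let $L$ and $M$ be the Lipschitz and monotonicity constants of the drift, and put
\[
\omega:=\sqrt{L^2-M^2},\qquad \Delta_{\mathrm N}:=\pi/\omega .
\]
Since $\omega$ is the fastest rotation these constants allow, $\Delta_{\mathrm N}$ is the Nyquist step. We prove three things.
\begin{enumerate}
\item \emph{The step need not tend to zero.} In the general linear case, the minimax rate $s\ln(ep/s)/(lT)$ is attained in polynomial time for all $\Delta\le\Delta_0$, where $\Delta_0$ does not depend on $d,p,s,T$ (Theorem \ref{thm:small}).
\item \emph{On the grid there is a computational threshold.} In the OU case the same holds for every $\Delta<\Delta_{\mathrm N}$ (Theorem \ref{thm:below}). For $\Delta>\Delta_{\mathrm N}$, estimation is NP-hard under randomised reductions, even in well-conditioned models that exhaustive search recovers exactly from a record of length $O(s)$ (Theorem \ref{thm:hard}).
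\item \emph{Irregular sampling removes the threshold.} Suppose the gaps are spread over $[\Delta,(1+\eta)\Delta]$, with $\Delta$ as large and $\eta$ as small as one likes, both fixed. Then a linear program attains the rate $s\ln p/(lT)$ in the general linear case (Theorem \ref{thm:irr}). For Poisson sampling with mean gap $\Delta$, the worst-case effect of sampling is to replace $T$ by $T/(1+\Delta)^2$.
\end{enumerate}

Several earlier ideas enter. Aliasing in linear models goes back to \cite{Phi,HS}. Yue et al.\ \cite{Yue} state the Nyquist condition for sparse linear networks and propose a penalised Gauss--Newton method. Cubitt, Eisert and Wolf \cite{CEW} prove that it is NP-hard to decide whether a stochastic matrix has a Markov generator. From them we take the idea of storing bits in branches of the matrix logarithm. Our construction must also keep the model identifiable and well conditioned, and must hide the solution from the entire law of the sample.

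That random sampling prevents aliasing is classical in spectral analysis \cite{SS}. For diffusions of fixed dimension, random times are studied in \cite{AM,DG,ChT}, and Duffie and Glynn \cite{DG} derive exact moment conditions from Poisson-type sampling. Our estimating function combines their principle with a weak formulation, as in \cite{MB}. The new difficulty is to bound its restricted eigenvalue when the drift is nonlinear, the process is not reversible and no gap is short. We do this by proving that covariances are analytic in the lag, in a sector that does not depend on the dimension. For OU semigroups the sector of analyticity is known \cite{CFMP}.

Sections \ref{ss:not} and \ref{ss:ass} fix notation and assumptions. Section \ref{s:main} states the results, and Section \ref{s:tools} the inequalities on which they rest. Section \ref{s:out} discusses what remains open. Section \ref{s:proofs} contains the proofs.

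\subsection{Notation}\label{ss:not}

The norms $\|\cdot\|_q$ are taken entrywise, so $\|A\|_2$ is the Frobenius norm of a matrix. We write $\op A$ for its operator norm and $A^\star$ for its transpose. Put $b=b_{\theta_0}$ and $\Phi=(\phi_1,\dots,\phi_p)$. Let $\mu$ be the invariant law, $(P_t)$ the semigroup and $(\mathcal F_t)$ the filtration, and let $\|f\|_\mu^2=\int\|f\|_2^2\,d\mu$. The Fisher information is $I=\int\Phi^\star\Phi\,d\mu$. For $\epsilon\in(0,1)$ we set
\[
q_\epsilon:=s\ln(ep/s)+\ln(1/\epsilon).
\]

Let $\cK$ be the set of $s$-sparse $u\in\R^p$ with $\|u\|_2\le1$, and $\|v\|_{(s)}=\sup_{u\in\cK}\langle u,v\rangle$. Let $\cC$ be the cone of vectors whose $s$ largest entries in modulus carry at least half of the $l_1$ norm. We use two standard facts:
\begin{gather}
\|\theta\|_1\le\|\theta_0\|_1\ \Longrightarrow\ \theta-\theta_0\in\cC,\label{F1}\\
u\in\cC\ \Longrightarrow\ \|u\|_1\le2\sqrt s\,\|u\|_2\ \text{ and }\ u\in3\|u\|_2\operatorname{conv}(\cK).\label{F2}
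\end{gather}
For the last assertion, cut $u$ into blocks of $s$ entries in decreasing order of modulus. The $l_2$ norms of the blocks sum to at most $\|u\|_2+\|u\|_1/\sqrt s$.

Let $\cK_0\subset\cK$ be a union of $1/4$-nets, one for each support, with $|\cK_0|\le(9ep/s)^s$. The supremum over $\cK$ of a seminorm, or over $\cK^2$ of the modulus of a bilinear form, is at most twice the corresponding maximum over the net.

The constants $c,C>0$ may change from line to line. They depend only on $L$, $M$ and $\kappa$ (introduced below), and on $\bar\Delta$ and $\eta$ where these appear. Statements about running time suppose that the $\phi_j$ and a separation oracle for $\Theta$ can be evaluated in polynomial time. As usual, we disregard rounding errors in convex programs.

\subsection{Assumptions}\label{ss:ass}

\subsubsection{Assumptions for the general linear drift}

\begin{assumption}\label{A1}
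There are $0<M<L$ such that $\lip{b_\theta}\le L$ for all $\theta\in\Theta$, and $\langle b(x)-b(y),x-y\rangle\ge M\|x-y\|_2^2$ for all $x,y\in\R^d$.
\end{assumption}

\begin{assumption}\label{A2}
Each $\phi_j$, $j\ge1$, takes values in a subspace of dimension at most $r$, and $\sqrt r\,\lip{\phi_j}\le\Lambda$. For every $u\in\cK$, we have $\|\Phi u\|_\mu\le\Lambda$ and $\|\nabla(\Phi u)\|_2\le\Lambda$ almost everywhere.
\end{assumption}

\begin{assumption}\label{A3}
There are $l,\kappa>0$ such that $u^\star Iu\ge l\|u\|_2^2$ for all $u\in\cC$, and $\Lambda^2\le\kappa l$.
\end{assumption}

\begin{remark}
Only the condition number $\kappa$ enters our constants, so $r$, $\Lambda$ and $l$ may grow. In the general linear model of \cite{APP}, $s$ is fixed, the $\phi_j$ are uniformly Lipschitz and $\|\phi_j\|_\mu^2=O(d)$. Assumption \ref{A2} then holds with $r=d$ and $\Lambda^2=O(d)$. Thus $\kappa$ is bounded when $l\asymp d$, which is the case in which \cite{APP} identify their rate as optimal. We do not need the products $\langle\phi_i,\phi_j\rangle$ to be Lipschitz.
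\end{remark}

\subsubsection{Assumptions for the OU case}

Here $\phi_j(x)=B_jx$, and we keep Assumptions \ref{A1}--\ref{A3}. Write $B(u)=\sum_{j\ge1}u^jB_j$, $A_\theta=B_0+B(\theta)$ and $A_0=A_{\theta_0}$. By Assumption \ref{A1}, the stationary covariance $C_\infty=\int_0^\infty e^{-tA_0}e^{-tA_0^\star}dt$ satisfies
\begin{equation}\label{Cinf}
(2L)^{-1}\Id\preceq C_\infty\preceq(2M)^{-1}\Id .
\end{equation}
In the usual sparse OU model, $B_0=0$ and the $B_j$ are the $d^2$ elementary matrices. Assumptions \ref{A2} and \ref{A3} then hold automatically, with $r=1$, $l=1/(2L)$ and $\Lambda^2=\max(1,1/(2M))$. Moreover $s\ge d$. We note that \cite{APP,DJ} treat this model under spectral conditions, which do not require monotonicity.

\section{Main results}\label{s:main}

\subsection{Main results for the general linear case}

We begin with the equidistant grid. As in the theory of martingale estimating functions \cite{BS}, we use the exact conditional mean and the innovations,
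\[
h_\theta(x):=\frac{x-\E_\theta[X_\Delta\mid X_0=x]}{\Delta},\qquad
\xi_i:=\frac{X_{t_i}-X_{t_{i-1}}}{\Delta}+h_{\theta_0}(X_{t_{i-1}}).
\]
The map $\theta\mapsto h_\theta$ is nonlinear, so we solve a short sequence of convex programs. Fix a working design $\Psi:\R^d\to\R^{d\times p}$, a closed convex set $\Theta'\subset\Theta$ and $\lambda>0$. Let $\theta^{(0)}$ minimise $\|\theta\|_1$ over $\Theta'$, and let $\lambda_0=\lambda+l\operatorname{diam}\Theta$. For $\nu\ge0$ define
\begin{gather}
Z_\nu(\theta):=\frac1n\sum_{i=1}^n\Psi(X_{t_{i-1}})^\star\Big[\frac{X_{t_i}-X_{t_{i-1}}}{\Delta}+h_{\theta^{(\nu)}}(X_{t_{i-1}})+\Psi(X_{t_{i-1}})(\theta-\theta^{(\nu)})\Big],\label{Znu}\\
\theta^{(\nu+1)}\in\arg\min\big\{\|\theta\|_1:\ \theta\in\Theta',\ \|Z_\nu(\theta)\|_{(s)}\le\lambda_\nu\big\},\qquad\lambda_{\nu+1}:=\lambda+\lambda_\nu/4.\notag
\end{gather}
The estimator is $\widehat\theta:=\theta^{(\nu+1)}$ for the first $\nu$ with $\lambda_\nu\le2\lambda$. It is arbitrary if some program is infeasible. The number of programs is logarithmic in $\lambda_0/\lambda$. Each value of $h_{\theta^{(\nu)}}$ in \eqref{Znu} may be computed with an error of norm at most $T^{-1/2}$. Monte Carlo simulation of an Euler scheme achieves this in polynomial time, with negligible failure probability.

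Following \cite{APP}, we organise the analysis around a martingale set, an approximation set and a compatibility set. Let $\|f\|_D^2=n^{-1}\sum_i\|f(X_{t_{i-1}})\|_2^2$. For $k_1,k_2>0$ put
\begin{align*}
\cT&:=\Big\{\Big\|\frac1n\sum_{i=1}^n\Psi(X_{t_{i-1}})^\star\xi_i\Big\|_{(s)}\le\frac\lambda2\Big\},\\
\cT'&:=\Big\{\|h_{\theta_0+u}-h_{\theta_0}-\Psi u\|_D\le\frac{k_1^2}{24k_2}\|u\|_2\ \text{ for all }u\in\cC\text{ with }\theta_0+u\in\Theta'\Big\},\\
\cT''&:=\big\{\|\Psi u\|_D\ge k_1\|u\|_2\text{ for all }u\in\cC,\quad\|\Psi u\|_D\le k_2\text{ for all }u\in\cK\big\}.
\end{align*}
The set $\cT'$ expresses a tangential cone condition in the sense of \cite{HNS}. It asks the approximation error to be a small \emph{fraction of the current estimation error}. This is why $\Delta$ will not have to vanish.

\begin{proposition}\label{prop:basic}
Suppose that $\theta_0\in\Theta'$, $k_1^2\le l$ and $\lambda\ge2k_2T^{-1/2}$. On $\cT\cap\cT'\cap\cT''$ we have $\widehat\theta-\theta_0\in\cC$ and $\|\widehat\theta-\theta_0\|_2\le12\lambda/k_1^2$.
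\end{proposition}

\begin{theorem}\label{thm:small}
Under Assumptions \ref{A1}--\ref{A3} there is $\Delta_0=\Delta_0(L,M,\kappa)>0$ with the following property. Let $\Delta\le\Delta_0$ and $T\ge Cq_\epsilon$, and take $\Psi=\Phi$, $\Theta'=\Theta$ and $\lambda=C\Lambda\sqrt{q_\epsilon/T}$. Then, with probability at least $1-\epsilon$,
\begin{equation}\label{rate}
\|\widehat\theta-\theta_0\|_2^2\le C\,\frac{s\ln(ep/s)+\ln(1/\epsilon)}{lT}.
\end{equation}
\end{theorem}

Theorem \ref{thm:hard} will show that some bound on $\Delta$ is unavoidable on the grid. We therefore turn to irregular observation times, which are known and, for now, deterministic.

\begin{assumption}\label{A4}
There are $0<\delta\le\bar\Delta$, $\eta\in(0,1]$, an integer $K$, and $m$ non-overlapping intervals $[a_i,a_i+\tau_i]$, $a_1<\dots<a_m$, whose endpoints are observation times. When $[\delta,(1+\eta)\delta)$ is cut into $K$ equal cells, each cell contains $m/K$ of the lags $\tau_i$. We put $T_*:=m\delta$.
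\end{assumption}

Given weights $\alpha_i,\beta_i$, define
\begin{gather*}
Z(\theta):=\frac1m\sum_{i=1}^m\Phi(X_{a_i})^\star\Big[\alpha_i\frac{X_{a_i+\tau_i}-X_{a_i}}{\tau_i}+\beta_i\,b_\theta(X_{a_i+\tau_i})\Big],\\
\widetilde\theta\in\arg\min\{\|\theta\|_1:\ \|Z(\theta)\|_\infty\le\lambda\}.
\end{gather*}
Since $Z$ is affine in $\theta$, this is a linear program. It requires no simulation and no knowledge of $s$ or $\Theta$. The weights are constructed in Section \ref{ss:irr} by two further linear programs. They depend only on the lags and on $L,M,\kappa,\bar\Delta,\eta$.

To see why this can work, let $w$ be smooth with compact support in $(1,1+\eta)$. Integration by parts shows that
\[
\int\Big[-w'(x)\frac{X_{\delta x}-X_0}{\delta}+w(x)\,b(X_{\delta x})\Big]dx
\]
has conditional mean zero given $X_0$, however large $\delta$ is. By stationarity, different lags in this integral can be taken from different parts of the record. We choose $w$ to extrapolate covariances from the observed lags back to a short lag, where they are close to the Fisher information.

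\begin{theorem}\label{thm:irr}
Let Assumptions \ref{A1}--\ref{A4} hold, with $T_*\ge Cq_\epsilon$ and $K\ge C\ln(rT_*)$. If $\lambda\ge C\Lambda\sqrt{\ln(2p/\epsilon)/T_*}$, then with probability at least $1-\epsilon$,
\[
\|\widetilde\theta-\theta_0\|_2\le\frac{8\sqrt s\,\lambda}{l},\qquad\|\widetilde\theta-\theta_0\|_1\le\frac{16s\lambda}{l}.
\]
For the smallest such $\lambda$, this gives $\|\widetilde\theta-\theta_0\|_2^2\le Cs\ln(2p/\epsilon)/(lT_*)$.
\end{theorem}

The bound has no discretization term, and $\bar\Delta$ is arbitrary. Logarithmically many distinct gaps suffice: the gaps may simply cycle through $\delta(1+\eta k/K)$, $0\le k<K$. Random times are covered as well.

\begin{corollary}\label{cor:random}
Let Assumptions \ref{A1}--\ref{A3} hold. Suppose that the $n$ gaps are i.i.d., independent of $(X,W)$, and either
\begin{itemize}
\item[(i)] uniform on $[\Delta,(1+\eta)\Delta]$ with $\Delta\le\bar\Delta$, in which case $T_e:=n\Delta$; or
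\item[(ii)] exponential with any mean $\Delta>0$, in which case $T_e:=n\Delta/(1+\Delta)^2$.
\end{itemize}
Let $K=\lceil C\ln(rT_e)\rceil$ and $T_e\ge C(q_\epsilon+K\ln(K/\epsilon))$. Then $\widetilde\theta$, computed from a suitable subset of the gaps, satisfies
\[
\|\widetilde\theta-\theta_0\|_2^2\le C\,\frac{s\ln(2p/\epsilon)}{lT_e}
\]
with probability at least $1-2\epsilon$. In case (ii), $C$ depends only on $L,M,\kappa$.
\end{corollary}

\begin{proof}
In case (i) take $\delta=\Delta$. In case (ii) take $\delta=\min(\Delta,1)$ and $\eta=\bar\Delta=1$. The expected number of gaps in each cell is at least $N=e^{-2}T_e/(\delta K)\ge1$. By Chernoff's bound, every cell contains at least $N/2$ gaps, except on an event of probability at most $Ke^{-N/8}\le\epsilon$. Keep $\lceil N/2\rceil$ gaps from each cell, so that $cT_e\le T_*\le T_e$. Now apply Theorem \ref{thm:irr} conditionally on the times.
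\end{proof}

The next result shows that \eqref{rate} is optimal. It also shows that the rates in Corollary \ref{cor:random}, including the factor $(1+\Delta)^2$, are optimal up to the difference between $\ln p$ and $\ln(ep/s)$. For continuous records, bounds of this kind are known \cite{GM,DS}.

\begin{proposition}\label{prop:lower}
Let $s\le p/8$. There is an OU model satisfying Assumptions \ref{A1}--\ref{A3}, with $l=1/M$ and $\kappa=\max(1,2M)$, for which the following holds. Let $T_e=T$ for a continuous record, and $T_e=n\Delta/(1+\Delta)^2$ for exponential gaps. If $T_e\ge\ln(ep/s)$, then every estimator has, at some $s$-sparse $\theta_0\in\Theta$, squared error at least $cs\ln(ep/s)/T_e$ with probability at least $c$.
\end{proposition}

\subsection{Main results for the OU case}

We return to the equidistant grid. For OU models the critical step can be located exactly.

\begin{theorem}\label{thm:below}
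Consider the OU case under Assumptions \ref{A1}--\ref{A3}, and let $\Delta\le\bar\Delta<\Delta_{\mathrm N}$. If $T\ge C(d+q_\epsilon)$, there is a polynomial-time estimator satisfying \eqref{rate} with probability at least $1-\epsilon$.
\end{theorem}

In the usual sparse OU model $d\le s$, so the condition on $T$ reduces to $T\ge Cq_\epsilon$.

\begin{theorem}\label{thm:hard}
Let $0<M<L$ and $\Delta>\Delta_{\mathrm N}$ be rational. There are constants $\kappa,C$, depending only on $L,M,\Delta$, and a family of OU models with $p=2s$ and $d=8s^2$, with the following properties. Assumptions \ref{A1}--\ref{A3} hold at every $s$-sparse $\theta_0\in\Theta$, and each row of $A_\theta$ has at most three non-zero entries. Moreover:
\begin{itemize}
\item[(i)] If $T\ge C(s+\ln(1/\epsilon))$, then least squares over the $s$-sparse points of $\Theta$ returns $\theta_0$ exactly with probability at least $1-\epsilon$, for every such $\theta_0$.
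\item[(ii)] Let $n$ be any polynomial in $d$. Suppose that a randomised polynomial-time algorithm, given the model and $X_{t_0},\dots,X_{t_n}$, returns $\widehat\theta$ with $\P(\|\widehat\theta-\theta_0\|_\infty<1/2)\ge1/2$, for every model in the family and every such $\theta_0$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{theorem}

In (ii), real inputs are read to polynomially many binary digits.

\begin{remark}
By (i), the observations determine the parameter. By (ii), unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator satisfies any error bound of the form $(dp)^C/T^c$. This covers all higher-order corrections of the contrast that can be computed and optimised in polynomial time. Yet Corollary \ref{cor:random} applies to the same models. If the gaps are randomly \emph{lengthened} by up to one percent, rounding $\widetilde\theta$ recovers $\theta_0$ from a record of length $O(s)$.
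\end{remark}

\section{The analyticity and concentration inequalities}\label{s:tools}

Both results of this section need only Assumption \ref{A1}. Put
\[
\vartheta:=\arcsin(M/L),\qquad S:=\{z\in\mathbb C\setminus\{0\}:\ |\arg z|<\vartheta\}.
\]

\subsection{Analyticity in the lag}

\begin{proposition}\label{prop:an}
Let $f,g:\R^d\to\R^k$ be Lipschitz. The function $t\mapsto\E\langle g(X_0),f(X_t)\rangle$ extends holomorphically to $S$, where it is bounded by $\|f\|_\mu\|g\|_\mu$. If $\|\nabla f\|_2\le a$ almost everywhere, then
\begin{equation}\label{short}
\E\langle f(X_0),f(X_t)\rangle\ge\|f\|_\mu^2-\frac{L}{2M}a^2t,\qquad t\ge0 .
\end{equation}
\end{proposition}

The angle cannot be improved, as the planar OU process with eigenvalues $M\pm i\omega$ shows.

\subsection{Concentration along separated times}

Let $0<\delta\le\bar\Delta$. Let $(a_i)_{i\le m}$ and $(a_i')_{i\le m}$ be increasing sequences of times, each with spacings at least $\delta$. Put $T_*=m\delta$, $\|g\|_D^2=m^{-1}\sum_i\|g(X_{a_i})\|_2^2$ and $[g]=\|g\|_\mu+\lip g$. The following bounds come from the path-space method of \cite{DGW}.

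\begin{proposition}\label{prop:conc}
Let $f,g:\R^d\to\R^k$ be Lipschitz, let $|\gamma_i|\le1$ be deterministic, and let $2\le q\le T_*$.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-q}$, $\ \|g\|_D\le\|g\|_\mu+C\lip g\sqrt{q/T_*}$.
\item[(b)] The variable $G=m^{-1}\sum_i\gamma_i\langle g(X_{a_i}),f(X_{a_i'})\rangle$ satisfies
\[
\|G-\E G\|_{L^q}\le C\big(\lip g[f]+\lip f[g]\big)\sqrt{q/T_*}.
\]
The same bound holds for $|G-\E G|$ with probability at least $1-e^{-q}$.
\item[(c)] Let $k=d$. Let $\xi_i$ be random vectors such that $\xi_1,\dots,\xi_{i-1}$ are $\mathcal F_{a_i}$-measurable and $\E[e^{\langle y,\xi_i\rangle}\mid\mathcal F_{a_i}]\le e^{\|y\|_2^2/(2\delta)}$ for all $y$. Then, for $R>0$,
\[
\P\Big(\Big|\frac1m\sum_i\gamma_i\langle g(X_{a_i}),\xi_i\rangle\Big|>R\sqrt{2q/T_*},\ \|g\|_D\le R\Big)\le2e^{-q}.
\]
Here $g$ may be random, provided it is $\mathcal F_{a_1}$-measurable. The innovations of Section \ref{s:main} satisfy the hypothesis with $a_i=t_{i-1}$ and $\delta=\Delta$.
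\item[(d)] If $k=1$, then $\operatorname{Var}_\mu(f)\le C\lip f^2$.
\end{itemize}
\end{proposition}

\section{Conclusions and outlook}\label{s:out}

For well-conditioned sparse drifts, high-frequency sampling is not needed to reach the continuous-time rate. On a coarse grid, sampling can make estimation intractable even when it leaves the parameter identifiable. A small irregularity in the gaps restores both tractability and the rate.

Some questions remain. For nonlinear drifts on the grid, we place the computational threshold between $\Delta_0$ and $\Delta_{\mathrm N}$, but do not locate it. The constant in Theorem \ref{thm:irr} comes from analytic continuation. It can be very large when $\bar\Delta$ is large or $\eta$ is small, and we do not know its optimal size. Finally, our estimators are tuned with the structural constants of the model, and the proofs use stationarity and strong monotonicity. Adaptive versions, and drifts with several wells, would need further work.

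\section{Proof of main results}\label{s:proofs}

Unless stated otherwise, $q$ denotes a multiple of $q_\epsilon$ by an absolute constant, chosen so that $|\cK_0|^2e^{-q}\le\epsilon/100$. This makes each union bound over $\cK_0$ or $\cK_0^2$ cost at most $\epsilon/50$.

\subsection{Proof of the basic error bound}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
Put $u_\nu=\theta^{(\nu)}-\theta_0$. At $\theta=\theta_0$, the bracket in \eqref{Znu} equals $\xi_i+(h_{\theta_0+u_\nu}-h_{\theta_0}-\Psi u_\nu)(X_{t_{i-1}})$, plus the numerical error. If $u_\nu\in\cC$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{feas}
\|Z_\nu(\theta_0)\|_{(s)}\le\frac\lambda2+\frac{k_1^2}{24}\|u_\nu\|_2+k_2T^{-1/2}\le\lambda+\frac{k_1^2}{24}\|u_\nu\|_2 .
\end{equation}
By \eqref{F1}, $u_0\in\cC$, so $\|Z_0(\theta_0)\|_{(s)}\le\lambda_0$.

Suppose that $\|Z_\nu(\theta_0)\|_{(s)}\le\lambda_\nu$. Then $\theta_0$ is feasible, so $u_{\nu+1}\in\cC$ by \eqref{F1}. By \eqref{F2},
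\[
k_1^2\|u_{\nu+1}\|_2^2\le\|\Psi u_{\nu+1}\|_D^2=\big\langle u_{\nu+1},Z_\nu(\theta^{(\nu+1)})-Z_\nu(\theta_0)\big\rangle\le6\lambda_\nu\|u_{\nu+1}\|_2 .
\]
Hence $\|u_{\nu+1}\|_2\le6\lambda_\nu/k_1^2$, and \eqref{feas} gives $\|Z_{\nu+1}(\theta_0)\|_{(s)}\le\lambda_{\nu+1}$. By induction these bounds hold for every $\nu$. At the final step $\lambda_\nu\le2\lambda$.
\end{proof}

\subsection{Controlling the three sets for the general linear drift}

We prove Theorem \ref{thm:small} by applying Proposition \ref{prop:basic} with $k_1^2=l/2$ and $k_2=2\Lambda$. We may assume $\Delta\le1$.

\paragraph{The set $\cT''$.}
Let $\widehat I=n^{-1}\sum_i(\Phi^\star\Phi)(X_{t_{i-1}})$. For $u\in\cK$ we have $\lip{\Phi u}\le\Lambda$ and $[\Phi u]\le2\Lambda$. Proposition \ref{prop:conc}(b) and a union bound over $\cK_0^2$ give
\[
\sup_{u,u'\in\cK}|u^\star(\widehat I-I)u'|\le C\Lambda^2\sqrt{q/T}\le l/18 .
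\]
By \eqref{F2}, $|u^\star(\widehat I-I)u|\le l\|u\|_2^2/2$ on $\cC$. Since $l\le\Lambda^2$, both inequalities in $\cT''$ follow.

\paragraph{The martingale set $\cT$.}
Apply Proposition \ref{prop:conc}(c) with $g=\Phi u$, $u\in\cK_0$, and $R=k_2$. On $\cT''$, and outside the exceptional events, the norm in $\cT$ is at most $2k_2\sqrt{2q/T}\le\lambda/2$.

\paragraph{The approximation set $\cT'$.}
Let $\theta=\theta_0+u\in\Theta$ and $g=\Phi u$. Start $X$ and $X'$ from the same point $x$, with drifts $b$ and $b_\theta$ and the same noise. Then $V=X-X'$ satisfies
\[
\dot V_t=g(X_t)+b_\theta(X'_t)-b_\theta(X_t).
\]
By Gronwall's lemma, $\|V_t\|_2\le e^{L\Delta}\int_0^\Delta\|g(X_v)\|_2\,dv$ for $t\le\Delta$. Hence
\[
\Big\|V_\Delta-\int_0^\Delta g(X_t)\,dt\Big\|_2\le L\Delta e^{L\Delta}\int_0^\Delta\|g(X_t)\|_2\,dt .
\]
Now $h_\theta(x)-h_{\theta_0}(x)=\E V_\Delta/\Delta$. With $\bar P=\Delta^{-1}\int_0^\Delta P_t\,dt$, we obtain
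\[
\|h_\theta-h_{\theta_0}-\Phi u\|_D\le\mathcal N(u):=\|\bar Pg-g\|_D+L\Delta e^{L\Delta}\big\|\bar P(\|g\|_2)\big\|_D .
\]
The majorant $\mathcal N$ is a seminorm in $u$, so it suffices to bound it on $\cK_0$.

Let $u\in\cK_0$. By \eqref{short},
\[
\|P_tg-g\|_\mu^2\le\E\|g(X_t)-g(X_0)\|_2^2\le L\Lambda^2t/M .
\]
Also $\|\bar P(\|g\|_2)\|_\mu\le\Lambda$. By monotonicity of $b$, $P_t$ does not increase Lipschitz constants, so both functions appearing in $\mathcal N$ are $2\Lambda$-Lipschitz. Proposition \ref{prop:conc}(a), a union bound and \eqref{F2} give
\[
\mathcal N(u)\le C\Lambda\big(\sqrt\Delta+\sqrt{q/T}\big)\|u\|_2\qquad\text{for all }u\in\cC .
\]
Since $k_1^2/(24k_2)\ge\Lambda/(96\kappa)$, this implies $\cT'$ when $\Delta\le\Delta_0$ and $T\ge Cq$.

The exceptional events have total probability below $\epsilon$. Outside them $\|\widehat\theta-\theta_0\|_2\le24\lambda/l$, which is \eqref{rate}. \qed

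\subsection{Irregular sampling}\label{ss:irr}

\subsubsection{Construction of the weights}

Let $\mathcal H$ be the set of holomorphic functions on $S$ that are real on $(0,\infty)$ and bounded by one. The map
\[
\zeta(z)=\frac{z^{\pi/(2\vartheta)}-1}{z^{\pi/(2\vartheta)}+1}
\]
sends $S$ conformally onto the unit disc. Hence each $f\in\mathcal H$ can be written as $\sum_{k\ge0}c_k\zeta^k$, with real $c_k$ and $\sum c_k^2\le1$. Let $J=[1,1+\eta]$, let $J_0$ be its open middle third, and put $x_i=\tau_i/\delta\in J$. On $J$ we have $0\le\zeta\le\zeta(2)<1$.

\begin{lemma}\label{lem:extra}
Let $x_0=M/(36L\kappa\bar\Delta)$. There is $w\in C_c^\infty(J_0)$, depending only on $L,M,\kappa,\bar\Delta,\eta$, such that $|\int wf-f(x_0)|\le1/(72\kappa)$ for all $f\in\mathcal H$.
\end{lemma}

\begin{proof}
The sequences $(\int w\zeta^k)_{k\ge0}$, $w\in C_c^\infty(J_0)$, form a subspace of $l_2$. If $(c_k)$ is orthogonal to it, then $\sum c_k\zeta^k$ vanishes on $J_0$, so all $c_k$ are zero. The subspace is therefore dense. Choose $w$ whose sequence is within $1/(72\kappa)$ of $(\zeta(x_0)^k)_{k\ge0}$, and apply the Cauchy--Schwarz inequality.
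\end{proof}

Next we replace integrals by sums over the observed lags. The bias to be cancelled grows with $r$, so we need an exponentially accurate rule with bounded weights.

\begin{lemma}\label{lem:quad}
Let $v\in C_c^\infty(J_0)$. Let $(\gamma_i)$ minimise
\[
\max_{0\le k\le K}\Big|\frac1m\sum_i\gamma_i\zeta(x_i)^k-\int v\zeta^k\Big|\qquad\text{subject to}\quad\max_i|\gamma_i|\le2\|v\|_\infty .
\]
Then $|m^{-1}\sum_i\gamma_if(x_i)-\int vf|\le C\|v\|_\infty e^{-cK}$ for all $f\in\mathcal H$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{sampling}
\int_{J_0}|f|\le\frac2m\sum_i|f(x_i)|+Ce^{-cK},\qquad f\in\mathcal H .
\end{equation}
Let $N\ge2$ be an integer. Rescale a fixed smooth probability density to have support in $[-\eta/(6N),\eta/(6N)]$, and convolve $N$ copies of it with the indicator of $[1+\eta/6,1+5\eta/6]$. The result $\chi$ satisfies $\mathbf 1_{J_0}\le\chi\le\mathbf 1_J$. Placing each derivative on a different copy gives $|\chi^{(k)}|\le(CN)^k$ for $k\le N$. Cauchy's estimate gives $|f^{(k)}|\le k!/\sin^k\vartheta$ on $J$. Thus $g=\chi f$ satisfies $\|g^{(N)}\|_{L^1}\le(C_1N)^N$ for a constant $C_1$. The Kolmogorov inequality in $L^1(\R)$, due to Stein \cite{Ste}, gives
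\[
\|g'\|_{L^1}\le2\|g\|_{L^1}^{1-1/N}\|g^{(N)}\|_{L^1}^{1/N}\le2C_1N\|g\|_{L^1}^{1-1/N}.
\]
If $Q$ is one of the $K$ cells of $J$ and $x_i\in Q$, then $\int_Q|g|\le K^{-1}(|g(x_i)|+\int_Q|g'|)$. Averaging over the points of $Q$ and summing over the cells,
\[
\|g\|_{L^1}\le\frac1m\sum_i|f(x_i)|+\frac{2C_1N}{K}\|g\|_{L^1}^{1-1/N}.
\]
So either $\|g\|_{L^1}\le2m^{-1}\sum_i|f(x_i)|$, or $\|g\|_{L^1}\le(4C_1N/K)^N$. The choice $N=\lfloor K/(4eC_1)\rfloor$ proves \eqref{sampling}. If this $N$ is less than $2$, then \eqref{sampling} holds trivially for large $C$.

Now normalise $\|v\|_\infty=1$. For $y\in\R^{K+1}$ with $\|y\|_1\le1$, the function $f_y=\sum_{k\le K}y_k\zeta^k$ belongs to $\mathcal H$. By the minimax theorem and \eqref{sampling}, the optimal value of the program is
\[
\max_{\|y\|_1\le1}\Big(\int vf_y-\frac2m\sum_i|f_y(x_i)|\Big)\le Ce^{-cK}.
\]
For general $f\in\mathcal H$ we have $|c_k|\le1$, so the error is at most $C(K+1)e^{-cK}+3\sum_{k>K}\zeta(2)^k$. Decreasing $c$ completes the proof.
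\end{proof}

We take for $(\beta_i)$ the weights of Lemma \ref{lem:quad} with $v=w$, and for $(\alpha_i)$ those with $v(x)=-xw'(x)$. In particular $|\alpha_i|,|\beta_i|\le C$.

\subsubsection{Proof of Theorem \ref{thm:irr}}

\paragraph{The bias.}
Fix $j$. Let $\Pi$ be the orthogonal projection onto the subspace containing the range of $\phi_j$, and put $f=\Pi b$. Stationarity gives $\int b\,d\mu=0$. Proposition \ref{prop:conc}(d), applied to each of the at most $r$ coordinates of $f$, then gives $\|f\|_\mu\le C\sqrt r$. Define
\[
F(x)=\E\langle\phi_j(X_0),f(X_{\delta x})\rangle,\qquad\bar F(x)=\int_0^1F(tx)\,dt .
\]
By Proposition \ref{prop:an}, both functions extend to $S$ and are bounded there by $C\Lambda\sqrt r$. By \eqref{model},
\[
\E Z^j(\theta_0)=\frac1m\sum_i\big(\beta_iF(x_i)-\alpha_i\bar F(x_i)\big).
\]
Since $(x\bar F)'=F$, we have $\int(wF+xw'\bar F)=\int(wx\bar F)'=0$. Lemma \ref{lem:quad} and the condition on $K$ yield
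\[
|\E Z^j(\theta_0)|\le C\Lambda\sqrt r\,e^{-cK}\le\Lambda/\sqrt{T_*}.
\]

\paragraph{The fluctuations.}
Put $G_\gamma(t)=m^{-1}\sum_i\gamma_i\langle\phi_j(X_{a_i}),f(X_{a_i+t\tau_i})\rangle$. Then
\[
Z^j(\theta_0)=\frac1m\sum_i\alpha_i\Big\langle\phi_j(X_{a_i}),\frac{W_{a_i+\tau_i}-W_{a_i}}{\tau_i}\Big\rangle+G_\beta(1)-\int_0^1G_\alpha(t)\,dt .
\]
Let $q'=\ln(100p/\epsilon)$, which is at most $T_*$. By Proposition \ref{prop:conc}(a) and (c), the first term is at most $C\Lambda\sqrt{q'/T_*}$ in modulus, with probability at least $1-3e^{-q'}$.

For $t\in[0,1]$, the times $a_i+t\tau_i$ have spacings at least $(1-t)\tau_i+t\tau_{i+1}\ge\delta$. Moreover $\lip{\phi_j}[f]+\lip f[\phi_j]\le C\Lambda$ by Assumption \ref{A2}. By Proposition \ref{prop:conc}(b) and Minkowski's inequality, the remaining terms, once centred, have $L^{q'}$ norm at most $C\Lambda\sqrt{q'/T_*}$. Markov's inequality, the bias bound and a union bound over $j$ give $\|Z(\theta_0)\|_\infty\le\lambda$ with probability at least $1-\epsilon/2$.

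\paragraph{The restricted eigenvalue.}
We have $Z(\theta)-Z(\theta_0)=\Gamma(\theta-\theta_0)$, where
\[
\Gamma=\frac1m\sum_i\beta_i\Phi(X_{a_i})^\star\Phi(X_{a_i+\tau_i}).
\]
Let $u\in\cC$ be a unit vector, $g=\Phi u$ and $H(x)=\E\langle g(X_0),g(X_{\delta x})\rangle$. By \eqref{F2}, both $\|g\|_\mu$ and $\|\nabla g\|_2$ are at most $3\Lambda$. Proposition \ref{prop:an} shows that $H/(9\Lambda^2)\in\mathcal H$ and
\[
H(x_0)\ge l-\frac{9L\Lambda^2\delta x_0}{2M}\ge\frac{7l}8 .
\]
By Lemmas \ref{lem:extra} and \ref{lem:quad},
\[
u^\star(\E\Gamma)u=\frac1m\sum_i\beta_iH(x_i)\ge\frac{7l}8-\frac{9\Lambda^2}{72\kappa}-C\Lambda^2e^{-cK}\ge\frac{5l}8 .
\]
Proposition \ref{prop:conc}(b) and a union bound over $\cK_0^2$ show that, with probability at least $1-\epsilon/2$, the bilinear form $\Gamma-\E\Gamma$ is bounded on $\cK^2$ by $C\Lambda^2\sqrt{q/T_*}\le l/72$. By \eqref{F2}, we then have $u^\star\Gamma u\ge l\|u\|_2^2/2$ for all $u\in\cC$.

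\paragraph{Conclusion.}
On these two events $\theta_0$ is feasible, so $u=\widetilde\theta-\theta_0\in\cC$ and $\|\Gamma u\|_\infty\le2\lambda$. Thus $l\|u\|_2^2/2\le2\lambda\|u\|_1\le4\sqrt s\,\lambda\|u\|_2$, and both bounds follow. \qed

\subsubsection{Proof of Proposition \ref{prop:lower}}

Take $d=2p$ and $\Theta=[0,\omega]^p$. Let $A_\theta$ be block diagonal with blocks $\left(\begin{smallmatrix}M&-\theta^j\\ \theta^j&M\end{smallmatrix}\right)$. Then $\mu=\mathcal N(0,\Id/(2M))$ for every $\theta$. The assumptions hold with $r=2$, $l=1/M$ and $\Lambda^2=\max(2,1/M)$.

Let two parameters differ by $u$. For a continuous record, their Kullback--Leibler divergence is $T\|u\|_2^2/(2M)$. Over a gap $\tau$, the transition is Gaussian with covariance $(1-e^{-2M\tau})\Id/(2M)$. Its mean is obtained by rotating the $j$th plane through an angle of size $\tau\theta^j$ and multiplying by $e^{-M\tau}$. The gap therefore contributes at most $\tau^2\|u\|_2^2/(e^{2M\tau}-1)$ to the divergence. For exponential $\tau$, this has expectation at most $C\min(\Delta,1/\Delta)\|u\|_2^2$. In both experiments the total divergence is at most $CT_e\|u\|_2^2$.

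By the sparse Varshamov--Gilbert lemma \cite{RT}, there is a set of $s$-sparse binary vectors with log-cardinality at least $cs\ln(ep/s)$ and pairwise Hamming distances at least $cs$. Multiply these vectors by $c'\sqrt{\ln(ep/s)/T_e}$. For small $c'$ they lie in $\Theta$, and their divergences are a small fraction of the log-cardinality. Theorem 2.5 of \cite{Tsy} gives the claim. \qed

\subsection{Controlling the three sets for the OU model}

We prove Theorem \ref{thm:below}. By Theorem \ref{thm:small} we may assume $\Delta_0\le\Delta\le\bar\Delta$. Put $U_0=e^{-\Delta A_0}$.

\paragraph{Stability of the logarithm.}
The numerical range of $A_0$ lies in $\Omega=\{z:\operatorname{Re}z\ge M,\ |z|\le L\}$, on which $|\operatorname{Im}z|\le\omega$. Choose $a>0$ with $\bar\Delta(\omega+3a)<\pi$. Let $\Sigma_1$ and $\Sigma_2$ be the boundaries of the $a$- and $2a$-neighbourhoods of $\Omega$. The map $z\mapsto e^{-\Delta z}$ is injective on the $3a$-neighbourhood, and $\op{(z-A_0)^{-1}}\le1/a$ on $\Sigma_1$. Hence, for $y$ on the curve $\Sigma=e^{-\Delta\Sigma_2}$,
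\[
(y-U_0)^{-1}=\frac1{2\pi i}\oint_{\Sigma_1}\frac{(z-A_0)^{-1}}{y-e^{-\Delta z}}\,dz
\]
has operator norm at most $C$. By a Neumann series, the same is true of $(y-U)^{-1}$ on a ball $\op{U-U_0}\le c$, and the spectrum of $U$ stays inside $\Sigma$. On this ball put
\[
\ell(U):=-\frac{\operatorname{Log}U}{\Delta}=-\frac1{2\pi i\Delta}\oint_\Sigma\operatorname{Log}y\,(y-U)^{-1}dy .
\]
By the resolvent identity, $\ell$ is $C$-Lipschitz in both the operator and the Frobenius norm. Also $\ell(e^{-\Delta A})=A$ for $A$ near $A_0$.

The derivative of $A\mapsto(\Id-e^{-\Delta A})/\Delta$ is $\mathcal D_AB=\int_0^1e^{-(1-t)\Delta A}Be^{-t\Delta A}dt$. The Lipschitz property of $\ell$ and this formula give, for all $B$ and all $A,A'$ of operator norm at most $L+1$,
\begin{equation}\label{deriv}
c\|B\|_2\le\|\mathcal D_{A_0}B\|_2\le\|B\|_2,\qquad\|(\mathcal D_A-\mathcal D_{A'})B\|_2\le C\op{A-A'}\|B\|_2 .
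\end{equation}

\paragraph{A preliminary estimator.}
Split the record into two halves. This changes $T$ by a constant factor, and $n$ now denotes the length of a half. Let $\widehat U$ be the ordinary least squares estimator of $U_0$ from the first half. Then $\widehat U-U_0=\Delta\widehat N\widehat C^{-1}$, where $\widehat N=n^{-1}\sum_i\xi_iX_{t_{i-1}}^\star$ and $\widehat C=n^{-1}\sum_iX_{t_{i-1}}X_{t_{i-1}}^\star$.

Apply Proposition \ref{prop:conc}(b) to $\langle y,\cdot\rangle$ and $\langle y',\cdot\rangle$, and part (c) to $y\langle y',\cdot\rangle$, with $y,y'$ in a $1/4$-net of the unit sphere of $\R^d$. With probability at least $1-\epsilon/2$, on both halves,
\[
\op{\widehat C-C_\infty}+\op{\widehat N}\le C\sqrt{(d+\ln(1/\epsilon))/T}.
\]
Fix a small constant $\rho\le1$. If $T/(d+q_\epsilon)$ is large enough, then on this event $\widetilde A=\ell(\widehat U)$ satisfies $\op{\widetilde A-A_0}\le\rho$. Moreover, by \eqref{Cinf}, the empirical norm of the second half satisfies
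\begin{equation}\label{equiv}
\|B\|_2^2/(4L)\le\|x\mapsto Bx\|_D^2\le\|B\|_2^2/M\qquad\text{for all }B .
\end{equation}

\paragraph{The three sets.}
Compute $\widehat\theta$ from the second half, with
\[
\Psi(x)u=\big(\mathcal D_{\widetilde A}B(u)\big)x,\qquad\Theta'=\{\theta\in\Theta:\ \op{A_\theta-\widetilde A}\le\rho\}.
\]
On the event above, $\theta_0\in\Theta'$. Assumptions \ref{A2} and \ref{A3} and \eqref{Cinf} give $\|B(u)\|_2\le\Lambda$ on $\cK$, and $\|B(u)\|_2^2\ge2Ml\|u\|_2^2$ on $\cC$. By \eqref{deriv} and \eqref{equiv}, $\cT''$ holds with $k_1=c\sqrt l$ and $k_2=C\Lambda$, uniformly over small $\rho$.

For $\theta_0+u\in\Theta'$, the linear map $h_{\theta_0+u}-h_{\theta_0}-\Psi u$ has matrix
\[
\int_0^1\big(\mathcal D_{A_0+tB(u)}-\mathcal D_{\widetilde A}\big)B(u)\,dt .
\]
For $u\in\cC$ its empirical norm is at most $C\rho\Lambda\|u\|_2$. So $\cT'$ holds once $\rho$ is small in terms of $\kappa$.

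Finally, $\Psi$ is known at the start of the second half. Proposition \ref{prop:conc}(c) with $R=k_2$ and a union bound over $\cK_0$ give $\cT$ for $\lambda=C\Lambda\sqrt{q_\epsilon/T}$, outside a further event of probability at most $\epsilon/2$. Proposition \ref{prop:basic} yields \eqref{rate}. \qed

\subsection{Hardness above the Nyquist step}

We prove Theorem \ref{thm:hard}. Constants here depend on $L,M,\Delta$. We use the theorem of Valiant and Vazirani \cite{VV}: if a randomised polynomial-time algorithm finds, with probability bounded below, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

\paragraph{The models.}
Take a formula built from AND and NOT gates, with at most one satisfying assignment. We encode it by linear equations in unknowns with values in $\{0,1\}$.
\begin{itemize}
\item Each occurrence of a variable gets an unknown. Consecutive occurrences of the same variable are linked by $x-y=0$.
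\item A NOT gate with input $x$ gets an output $z$ and the equation $x+z-1=0$.
\item An AND gate with inputs $x,y$ gets an output $z$, an auxiliary unknown $z'$ and the equation $x+y-2z-z'=0$.
\item The final output $z$ satisfies $z-1=0$.
\end{itemize}
Solutions correspond bijectively to satisfying assignments. Let $s$ be the number of unknowns. There are at most $s$ equations, and each unknown appears in at most three.

Put $\Theta=\{\theta\in[0,1]^{2s}:\theta^i+\theta^{s+i}=1\text{ for }i\le s\}$. Its $s$-sparse points are exactly its $2^s$ vertices. Let $v_1(\theta),\dots,v_s(\theta)$ be the left-hand sides of the equations evaluated at $(\theta^1,\dots,\theta^s)$, padded with zeros. For $i\le s$ put
\[
v_{s+i}(\theta)=\theta^i+\theta^{s+i}-1,\qquad\sigma_i(\theta)=\theta^i-\theta^{s+i}.
\]
On $\Theta$ we have $|v_k|\le3$ and $|\sigma_i|\le1$. Since $\Delta>\Delta_{\mathrm N}$, there is a rational $\gamma\in(0,1/2]$ with $(\pi/\Delta)^2(1+9\gamma^2)\le\omega^2$.

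Let $\mathbf i,\mathbf j$ be the $4\times4$ matrices of left multiplication by the quaternion units $i,j$. They are antisymmetric signed permutation matrices, they anticommute, and each squares to $-\Id$. Define
\[
A_\theta=M\,\Id+\frac\pi\Delta\bigoplus_{i\le s,\ k\le2s}\big(\sigma_i(\theta)\,\mathbf i+\gamma v_k(\theta)\,\mathbf j\big).
\]
This matrix is affine in $\theta$, has size $d=8s^2$, and has at most three non-zero entries per row.

\paragraph{The assumptions.}
The matrix $A_\theta-M\Id$ is antisymmetric with operator norm at most $\omega$, so Assumption \ref{A1} holds. Write $u=(u_+,u_-)\in\R^s\times\R^s$, and let $V$ be the linear part of $v$. Then
\[
\|B(u)\|_2^2=4s(\pi/\Delta)^2\big(2\|u_+-u_-\|_2^2+\gamma^2\|Vu\|_2^2\big).
\]
The rows and columns of $V$ have bounded $l_1$ norms, so $\|u_++u_-\|_2\le\|Vu\|_2\le C\|u\|_2$. Hence $\|B(u)\|_2^2\asymp s\|u\|_2^2$ for all $u$. Each $B_j$, $j\ge1$, has operator norm at most $C$ and is supported on at most $6s$ blocks. By \eqref{Cinf}, Assumptions \ref{A2} and \ref{A3} hold with $r=24s$ and $\Lambda^2\asymp l\asymp s$.

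\paragraph{Separation of the vertices.}
At a vertex, $\sigma_i=\pm1$ and $v_k$ is an integer. Put $R_k=(1+\gamma^2v_k^2)^{1/2}\in[1,2)$ and $\psi_k=-\sin(\pi R_k)/R_k$. The block $(i,k)$ of $e^{-\Delta A_\theta}$ is
\begin{equation}\label{block}
e^{-M\Delta}\big[\cos(\pi R_k)\,\Id+\psi_k(\sigma_i\mathbf i+\gamma v_k\mathbf j)\big].
\end{equation}
We have $\psi_k=0$ if $v_k=0$, and $\psi_k\ge c$ otherwise. Thus a single violated equation reveals all the signs $\sigma_i$, while a solution reveals none.

Let $\theta\ne\theta'$ be vertices. At most one of them solves the system, so we may assume that $v_k(\theta)\ne0$ for some $k$. Choose $i$ with $\sigma_i(\theta)=-\sigma_i(\theta')$. The coefficients of $\mathbf i$ in \eqref{block} differ by $e^{-M\Delta}(\psi_k(\theta)+\psi_k(\theta'))\ge c$. The matrices $\Id,\mathbf i,\mathbf j$ are orthogonal for the Frobenius product, so
\begin{equation}\label{sep}
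\|e^{-\Delta A_\theta}-e^{-\Delta A_{\theta'}}\|_2\ge c .
\end{equation}

\paragraph{Proof of (i).}
The least squares criterion is $n^{-1}\sum_i\|(X_{t_i}-X_{t_{i-1}})/\Delta+h_\theta(X_{t_{i-1}})\|_2^2$. Let $\theta\ne\theta_0$ be a vertex, and let $G$ be the matrix of $g=h_\theta-h_{\theta_0}$. Take $q=s+\ln(3/\epsilon)$. By \eqref{Cinf} and Proposition \ref{prop:conc}(b) and (c), with probability at least $1-3e^{-q}$ the criterion at $\theta$ exceeds that at $\theta_0$ by
\[
\|g\|_D^2+\frac2n\sum_i\langle g(X_{t_{i-1}}),\xi_i\rangle\ge\frac{\|G\|_2^2}{2L}-C\big(\|G\|_2^2+\|G\|_2\big)\sqrt{q/T}.
\]
By \eqref{sep}, this is positive for $T\ge Cq$. A union bound over the $2^s$ vertices proves (i).

\paragraph{Proof of (ii).}
Suppose the formula has exactly one satisfying assignment, and let $\theta_0$ be the corresponding vertex. All $v_k(\theta_0)$ vanish, so \eqref{block} gives $e^{-\Delta A_0}=-e^{-M\Delta}\Id$. Also $e^{-tA_0}e^{-tA_0^\star}=e^{-2Mt}\Id$ for all $t$. The observations therefore have the law
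\[
X_0\sim\mathcal N\Big(0,\frac{\Id}{2M}\Big),\qquad X_{t_i}=-e^{-M\Delta}X_{t_{i-1}}+\sqrt{\frac{1-e^{-2M\Delta}}{2M}}\;Y_i,
\]
with independent standard Gaussian vectors $Y_i$. This law can be simulated without knowing $\theta_0$. To the required number of digits, the simulation takes polynomial time and has total variation error at most $1/10$.

Given the formula, build the model, simulate the data, run the algorithm and round its output. With probability at least $2/5$ this yields $\theta_0$, and hence the satisfying assignment. By \cite{VV}, $\mathrm{NP}=\mathrm{RP}$. \qed

\subsection{Proof of the analyticity and concentration inequalities}

\subsubsection{Proof of Proposition \ref{prop:an}}

Assume first that $b$ is smooth, with bounded derivatives of every positive order. Let $\cL=\frac12\sum_k\partial_k^2-\langle b,\nabla\rangle$ be the generator. Let $C_b^\infty$ denote the smooth complex functions that are bounded together with all their derivatives. We claim the sector condition
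\begin{equation}\label{sector}
\Big|\int g\,\cL f\,d\mu\Big|\le\frac{L}{2M}\|\nabla f\|_\mu\|\nabla g\|_\mu,\qquad f,g\in C_b^\infty .
\end{equation}

Let $X_t^x$ be the solution started at $x$, with the same noise for all $x$. Its Jacobian solves $\dot J_t=-\nabla b(X_t^x)J_t$, so $\op{J_t}\le e^{-Mt}$. By variation of constants, its second derivative in $x$ is bounded by $\|\nabla^2b\|_\infty e^{-Mt}/M$. Higher derivatives are bounded on bounded time intervals. The function $U_t(x,y)=\E[f(X_t^x)g(X_t^y)]$ is therefore smooth with bounded spatial derivatives, and it solves
\[
\partial_tU_t=\mathcal GU_t,\qquad\mathcal G=\cL_x+\cL_y+\sum_k\partial_{x_k}\partial_{y_k}.
\]
A direct computation gives
\[
\cL_x\mathcal G=\mathcal G\cL_x+\sum_{i,k}\partial_kb^i(x)\,\partial_{x_i}\partial_{y_k}.
\]
For smooth $F(x,y)$, the restriction of $\mathcal GF$ to the diagonal is $\cL$ applied to $x\mapsto F(x,x)$. If $F$ and its derivatives grow polynomially, this restriction integrates to zero against $\mu$, because $\mu$ is invariant and has all moments. We apply this with $F=\cL_xU_t$. For $\varphi(t)=\int(\cL_xU_t)(x,x)\,\mu(dx)$ it gives
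\[
\varphi'(t)=\int\E\big[\nabla f(X_t^x)^\star J_t\,\nabla b(x)\,J_t^\star\nabla g(X_t^x)\big]\mu(dx).
\]
By invariance of $\mu$, $|\varphi'(t)|\le Le^{-2Mt}\|\nabla f\|_\mu\|\nabla g\|_\mu$. Now $\varphi(0)=\int g\cL f\,d\mu$, and $\varphi(t)\to0$ because the first two derivatives of the flow decay. Integrating over $t$ proves \eqref{sector}.

Invariance also gives $-\operatorname{Re}\int\bar f\cL f\,d\mu=\frac12\|\nabla f\|_\mu^2$. Together with \eqref{sector}, this places $-\int\bar f\cL f\,d\mu$ in the closed sector of half-angle $\arccos(M/L)=\pi/2-\vartheta$. The space $C_b^\infty$ is dense in $L^2(\mu)$, lies in the domain of $\cL$ and is preserved by $P_t$, so it is a core. Hence $-\cL$ is m-sectorial with vertex $0$ and this half-angle. By \cite[Theorem IX.1.24]{Kato}, $P_t$ extends to a holomorphic semigroup of contractions on $L^2(\mu)$, indexed by $S$. Summing over components gives the first assertion.

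For real $f\in C_b^\infty$ we have $\|\nabla P_tf\|_\mu\le\|\nabla f\|_\mu$. So \eqref{sector} gives
\[
\Big|\frac d{dt}\int fP_tf\,d\mu\Big|\le\frac L{2M}\|\nabla f\|_\mu^2 .
\]
Integrating and summing over components gives \eqref{short} for smooth bounded $f$. Mollification and truncation extend it to Lipschitz $f$.

For general $b$, let $b_N$ be its mollification at scale $1/N$. It has the same constants $L,M$, and it differs from $b$ by at most $L/N$. By monotonicity, the two stationary solutions driven by the same noise differ by at most $L/(MN)$. All second moments in the statement therefore converge as $N\to\infty$. This proves \eqref{short}, and Vitali's theorem gives the holomorphic extension with its bound. \qed

\subsubsection{Proof of Proposition \ref{prop:conc}}

Add $\int^t\psi_v\,dv$ to the driving path, and let $V_t$ be the resulting change in the solution. By monotonicity,
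\begin{equation}\label{pert}
\frac d{dt}\|V_t\|_2^2\le-2M\|V_t\|_2^2+2\|V_t\|_2\|\psi_t\|_2\le-M\|V_t\|_2^2+\|\psi_t\|_2^2/M .
\end{equation}
Hence $\|V_t\|_2^2\le M^{-1}\int_{-\infty}^te^{-M(t-v)}\|\psi_v\|_2^2\,dv$. Summing a geometric series,
\[
\sum_i\big(\|V_{a_i}\|_2^2+\|V_{a_i'}\|_2^2\big)\le\sigma^2\|\psi\|_{L^2}^2,\qquad\sigma^2:=\frac2{M(1-e^{-M\delta})}\le\frac C\delta .
\]
Approximate $Y=(X_{a_i},X_{a_i'})_{i\le m}$ by starting from $0$ in the distant past and interpolating $W$ linearly on a fine grid. This exhibits $Y$ as a limit in law of $\sigma$-Lipschitz images of standard Gaussian vectors. Its law thus satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(F^2)\le2\sigma^2\E|\nabla F|^2$. By \cite{AS}, this implies, for $q\ge2$ and locally Lipschitz $F$,
\begin{equation}\label{AS}
\|F(Y)-\E F(Y)\|_{L^q}\le\sigma\sqrt{2q}\,\big\||\nabla F|(Y)\big\|_{L^q},
\end{equation}
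where $|\nabla F|$ is the local Lipschitz constant. Taking $m=1$, $\delta=\bar\Delta$ and $q=2$ in \eqref{AS} gives (d).

As a function of $Y$, $R_g=\|g\|_D$ is Lipschitz with constant $\lip g/\sqrt m$, and $\E R_g\le\|g\|_\mu$. So \eqref{AS} and Markov's inequality give (a). They also give $\|R_g\|_{L^q}\le C[g]$. The same holds for $R_f$, defined with $f$ and the times $a_i'$. Since
\[
|\nabla G|\le m^{-1/2}\big(\lip gR_f+\lip fR_g\big),
\]
a second application of \eqref{AS} gives (b).

Let $H$ denote the average in (c). Successive conditioning shows that $\E\exp(yH-y^2\|g\|_D^2/(2T_*))\le1$ for all real $y$. Markov's inequality with $y=\pm\sqrt{2qT_*}/R$ gives the bound. It remains to check the hypothesis for the innovations. For a fixed starting point, the first inequality in \eqref{pert} gives $\|V_\Delta\|_2\le\sqrt\Delta\,\|\psi\|_{L^2}$. Gaussian concentration then yields $\E\exp\langle y,X^x_\Delta-\E X^x_\Delta\rangle\le\exp(\Delta\|y\|_2^2/2)$, and we replace $y$ by $y/\Delta$. \qed

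\end{document}
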